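# Lower Bounds for MPLP and MPLP++ on Dense Graphical Models, and a Factor-$n$ Improvement for Two Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense pairwise graphical models are where edge-wise dual block-coordinate ascent, and MPLP++ in particular, performs best in experiments. We ask how many iterations such methods need to bring the dual bound within $\varepsilon n^2$ of its optimum. The models have $n$ nodes and pairwise costs in $[0,1]$, the initial messages are zero, $\varepsilon$ is small, and $n$ is large in terms of $\varepsilon$. For every fixed edge order we construct a dense two-label Potts model on which MPLP++ needs $\Omega(n)$ iterations. The same holds for MPLP and for every monotonous update that ignores additive constants. For two labels the factor $n$ can be removed: the arc-balancing update, run in an explicit fixed schedule of matchings, needs $O(\varepsilon^{-4})$ iterations on every model. The schedule matters, since the same update needs $\Omega(n)$ iterations in the round-robin schedule. With a fixed schedule of $n$ matchings, every edge-wise update needs $\Omega(\varepsilon^{-1/2})$ iterations in the worst case. With randomly drawn matchings, the optimal number for two labels is $\Theta(\log(1/\varepsilon))$, the error being measured in expectation.

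## 1 Introduction

Densely connected graphical models are used in pose estimation, segmentation and bio-imaging. A single pass over such a model touches quadratically many edges, so a practical MAP solver can afford only a few passes.

Tourani, Shekhovtsov, Rother and Savchynskyy [1] proposed MPLP++ for this setting. Like MPLP [2], it performs block-coordinate ascent (BCA) on the dual of the LP relaxation, one edge at a time, but it selects a different block maximizer. It runs in parallel by following a fixed schedule of matchings. On dense benchmarks it was 5 to 150 times faster than MPLP, and also faster than TRW-S [3]. The comparison proved in [1] is a dominance theorem: one iteration of MPLP++ gives at least as good a bound as one iteration of MPLP. Its proof uses the fact that the MPLP update is *monotonous*.

That theorem does not say how large the advantage is, what density has to do with it, or how much another edge-wise method could still gain.

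**Contribution.** We address these questions for pairwise costs in $[0,1]$ and runs started from zero messages. The natural error scale is then $\varepsilon n^2$.

1. Every monotonous update lies below a reweighted form of MPLP (Theorem 1). This limits the baselines to which the dominance theorem applies.
2. In any fixed order and for any number of labels, $T$ iterations of MPLP gain only $O(n(T+\log R))$ on *every* Potts model whose unary costs have range at most $R$ (Theorem 2). MPLP++ can gain $\Omega(n^2)$ in one iteration.
3. In the worst case, MPLP++ has the same limitation. For every fixed order there is a dense two-label Potts model on which it needs $\Omega(n)$ iterations to close half of the gap (Theorem 3). Even with adaptive orders, its worst-case error decays at best polynomially in the number of updates per edge (Theorem 4).
4. For two labels, a different maximizer and an explicit fixed schedule need $O(\varepsilon^{-4})$ iterations once $n$ is large (Theorem 5). For fixed small $\varepsilon$, the worst-case work thus drops from $\Omega(n^3)$ to $O(n^2)$, the size of a dense input.
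5. For two labels and large $n$, the best dependence on $1/\varepsilon$ is polynomial for fixed schedules of $n$ matchings (Theorems 5 and 6) and logarithmic for random matchings (Theorem 7).

Theorems 3 and 5 are the main results. The paper contains no experiments. All proofs are in the appendix.

## 2 Related work

The MPLP++ update comes from the handshake operation of Shekhovtsov et al. [4], who also proposed *uniform* minorants, which raise all non-tight unary costs at a common rate. The taxonomy [5] organizes BCA methods by the maximality of their minorants. Werner, Průša and Dlask [6] study how the choice of maximizer affects fixed points. Voráček and Werner [7] prove that diffusion and max-marginal averaging reach a fixed-point residual $\varepsilon$ in $O(1/\varepsilon)$ iterations, with an instance-dependent constant. These works do not bound the dual gap in terms of density.

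For two labels, fixed points of TRW-S and MPLP are dual optimal [8, 2], and the dual is a flow problem [9]. Tarlow et al. [10] used augmenting paths to obtain a polynomial message-passing scheme for the submodular case.

The update in our upper bounds is not new as an operation on flows. It is the arc-balancing step of Tarjan et al. [11], who proved an $O(n^2m\log(nU))$ running time for exact maximum flow with capacities at most $U$. It is also exact coordinate descent on the minimum-norm problem studied by Ene and Nguyen [12], and it is close in spirit to the uniform minorant. The iteration bounds in [11, 12] grow with the size of the graph. Our contribution for this update is a size-independent bound in a fixed order. The randomized bound in Theorem 7 adapts the standard analysis of [13, 14].

Sun and Ye [15] separated cyclic from randomized coordinate descent on convex quadratics, where block minimizers are unique. In Theorem 3, the separation is between two exact block maximizers run in the same order.

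## 3 Preliminaries

**Notation.** The graph has nodes $\{1,\dots,n\}$ and $m$ edges. As in [1], writing an edge as $uv$ means $u<v$. A labelling $y$ has energy
$$E(y)=\sum_u\theta_u(y_u)+\sum_{uv}\theta_{uv}(y_u,y_v).$$
Throughout, **pairwise costs lie in $[0,1]$**, while unary costs are arbitrary reals. A *Potts* edge has cost $w\in[0,1]$ for unequal labels and $0$ for equal ones. It is a *unit* Potts edge if $w=1$. For a function $a$ on labels, $\operatorname{osc}a=\max a-\min a$.

**Dual Problem.** Messages $\phi_{e\to u}$ define the reparametrized costs
$$\theta^\phi_u=\theta_u+\sum_{e\ni u}\phi_{e\to u},\qquad \theta^\phi_e(s,t)=\theta_e(s,t)-\phi_{e\to u}(s)-\phi_{e\to v}(t)\quad(e=uv).$$
The dual objective $D=\sum_u\min\theta_u^\phi+\sum_e\min\theta_e^\phi$ is a lower bound on the energy. Its maximum is $D^*$, and the *gap* is $D^*-D$.

**Orders.** A *fixed order* is a linear order on all pairs of nodes. An *iteration* updates each edge of the model once, in that order. Runs start at $\phi=0$, and $D_T$ is the bound after $T$ iterations.

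## 4 Dual Block-Coordinate Ascent

### Edge Updates

An update of $uv$ forms the table $g(s,t)=\theta^\phi_{uv}(s,t)+\theta_u^\phi(s)+\theta_v^\phi(t)$. It then selects new unary costs $a,b$ with
$$a(s)+b(t)\le g(s,t),\qquad \min a+\min b=\min g,\tag{1}$$
and leaves $g-a-b$ on the edge. A *BCA-update* is a map $g\mapsto(a,b)$ satisfying (1). With $g_u(s)=\min_tg(s,t)$ and $g_v(t)=\min_sg(s,t)$, the updates of MPLP and MPLP++ are
$$\mathcal M:\quad a=\tfrac12g_u,\quad b=\tfrac12g_v,$$
$$\mathcal H:\quad b(t)=\min_s\big(g(s,t)-\tfrac12g_u(s)\big),\quad a(s)=\min_t\big(g(s,t)-b(t)\big).$$

We use four properties, the first three from [1, 5].

- One update *dominates* another if its output is componentwise at least as large for every $g$.
- An update is *monotonous* if adding nonnegative unary functions to $g$ never decreases $a$ or $b$.
- It is *maximal* if $g-a-b$ always has a zero in every row and column.
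- It is *shift-invariant* if adding a constant to $g$ leaves $a-\min a$ and $b-\min b$ unchanged.

Both $\mathcal M$ and $\mathcal H$ are shift-invariant. The first is monotonous and the second is maximal.

### Two Labels

Let the labels be $\pm1$. A unary function $a(s)=\text{const}-xs$ has *field* $x$. Up to terms that depend on a single label, a pairwise cost equals $-c\sigma st$, with *capacity* $c\in[0,\frac12]$ and sign $\sigma=\pm1$. Hence
$$g(s,t)=\text{const}-c\sigma st-ps-q\sigma t$$
for some $p,q$. We say that an edge is *reduced with flow* $f\in[-c,c]$ if its current table is
$$r_f(s,t)=c(1-\sigma st)-f(s-\sigma t).$$
This table is nonnegative and vanishes when $s=\sigma t$. The endpoints of the edge then have fields
$$x_u=p-f,\qquad \sigma x_v=q+f.\tag{2}$$
A Potts edge of weight $w$ is initially reduced, with $c=w/2$, $\sigma=1$ and $f=0$.

Let $[z]$ be the point of $[-c,c]$ nearest to $z$. The *balancing update* $\mathcal B$ makes the edge reduced with flow
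$$f=\Big[\frac{p-q}{2}\Big],\tag{3}$$
and chooses the constants so that $\min a=\min b$. It brings $x_u$ and $\sigma x_v$ as close together as the capacity allows.

**Proposition 1.** *The map $\mathcal B$ is a maximal BCA-update and dominates $\mathcal M$. The update $\mathcal H$ makes the edge reduced with flow*
$$f=\Big[\frac{p-[q]}{2}\Big].\tag{4}$$

So $\mathcal B$ has the same one-iteration guarantee from [1] as $\mathcal H$. The two differ only in the inner clipping in (4).

## 5 Theoretical Analysis

### 5.1 Monotonous Updates

The dominance theorem of [1] needs a monotonous baseline. Such baselines cannot be much stronger than MPLP.

**Theorem 1.** *Fix a monotonous update and a pairwise cost $\theta_{uv}$, with at least two labels. Consider the tables $g$ obtained by adding unary functions to $\theta_{uv}$. There is a nondecreasing 1-Lipschitz function $F$ such that all of them satisfy*
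$$\min a=F(\min g),\qquad a(s)\le F(g_u(s)),\qquad b(t)\le g_v(t)-F(g_v(t)).$$
*Consequently:*

1. *If the update always has $\min a=\min b$, then $\mathcal M$ dominates it.*
2. *No monotonous update is maximal.*
3. *If the update is shift-invariant, there is $\lambda\in[0,1]$, depending on the update and on $\theta_{uv}$, with*
$$a-\min a\le\lambda\,(g_u-\min g),\qquad b-\min b\le(1-\lambda)(g_v-\min g).$$

In the shift-invariant case, one endpoint therefore receives at most half of its min-marginal. At a node of high degree, this halving is repeated many times in one iteration. For MPLP it limits progress on every instance.

**Theorem 2.** *Take any graph, label set and fixed order. Let $\operatorname{osc}\theta_u\le R$ for all $u$, where $R\ge1$. After $T\ge1$ iterations of MPLP,*
$$D_T\le\sum_u\min\theta_u+\min_y\sum_{uv}\theta_{uv}(y_u,y_v)+n\,(6T+3\ln R+3).$$

The first two terms minimize the unary and pairwise parts separately. For a Potts model they add up to $D_0$. If its initial gap is $\Omega(n^2)$ and $R$ is polynomial in $n$, then MPLP needs $\Omega(n)$ iterations to halve the gap.

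**Example 1.** Take $K_{d,d}$ with unit Potts edges and fields $+2d$ on one side, $-2d$ on the other. At every $\mathcal H$-update, $p$ and $q$ have opposite signs and absolute values at least $3d/2$. By (4), the first update of an edge saturates it, which raises $D$ by one. One iteration of MPLP++ therefore gains $d^2$ and reaches the energy of the labelling that follows the fields. MPLP needs $\Omega(d)$ iterations by Theorem 2.

### 5.2 Lower Bounds for MPLP++

The handshake does not remove the halving at the endpoint with the smaller index. This leads to the main lower bound.

**Theorem 3.** *Let $n$ be divisible by 4, and take any fixed order. Let the update be $\mathcal H$, or any shift-invariant monotonous update for two labels. There is a two-label model with at least $n^2/8$ edges, all unit Potts, such that*
$$D_0=0,\qquad D^*\ge n^2/16,\qquad D_T\le nT\quad\text{for all }T.$$
*On the same model and in the same order, $\mathcal B$ reaches $D^*$ in one iteration.*

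Halving the gap thus takes at least $n/32$ iterations. For $\mathcal H$ in lexicographic order, the model is simple. The first half of the nodes have no unary preference, the next quarter prefer $+1$, and the last quarter prefer $-1$. The two halves are completely joined.

The model in Theorem 3 depends on the order. The next bound is weaker, but one model, with a fixed numbering of its nodes, works for all orders.

**Theorem 4.** *Let $K\ge1$ and $n\ge4K+3$. There is a two-label Potts model on $n$ nodes on which every sequence of $\mathcal H$-updates that uses each edge at most $K$ times leaves a gap of at least*
$$\frac1{4K}\Big\lfloor\frac n{4K+3}\Big\rfloor^2=\Omega(n^2/K^3).$$

## 6 Parallelization

The parallel implementation in [1] repeatedly extracts a maximum matching and updates its edges in one *round*. For odd $n$, a *matching schedule* is an ordered partition of all pairs into $n$ matchings. Each then has $(n-1)/2$ pairs, so every such schedule is a possible output of Algorithm 1 of [1] on $K_n$. Our examples use
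$$M_r=\{\{u,v\}:u\ne v,\ u+v\equiv r\pmod n\}.$$

**Fixed Schedules.** Replacing $\mathcal H$ by $\mathcal B$ is not enough by itself.

**Proposition 2.** *Let $n\ge3$ be odd. There is a two-label unit Potts model on $K_n$ on which $T$ iterations of $\mathcal B$ in the round-robin schedule $M_1,\dots,M_n$ leave a gap of at least $\frac{n^2}{4\pi}\big(1-\frac{\pi^2T}{2n}\big)$.*

In this example the fields travel far during an iteration, yet each node only meets partners with almost the same field. The following condition prevents this.

**Definition 1.** A matching schedule is *$\rho$-mixing*, for $\rho\ge1$, if for every node set $S$, any $k$ consecutive matchings within an iteration contain at most $\frac12(k|S|^2/n+\rho|S|)$ pairs inside $S$.

**Proposition 3.** *Let $n$ be an odd prime and $\omega$ a primitive root modulo $n$. The schedule $M_\omega,M_{\omega^2},\dots,M_{\omega^{n-1}},M_0$ is $\rho$-mixing with $\rho=\sqrt n\,(2+\ln n)$.*

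**Theorem 5.** *Take a $\rho$-mixing schedule and $200(\rho/n)^{1/5}\le\varepsilon\le1$. On every two-label model, $\mathcal B$ reaches a gap of at most $\varepsilon n^2$ within $O(\varepsilon^{-4})$ iterations. The implied constant is absolute.*

The model need not be submodular, and it may be chosen with knowledge of the schedule. If $n$ is not prime, add isolated nodes up to the next prime, which changes only the constants. With Proposition 3, the theorem thus applies to every fixed $\varepsilon$ and all large $n$.

A polynomial dependence on $1/\varepsilon$ is unavoidable.

**Theorem 6.** *For every matching schedule and every $T\ge1$, there is a two-label unit Potts model with*
$$D^*-D_0\ge\frac{n(n-1)}{2(4T+3)^2}-\frac{n^{3/2}}5$$
*on which $D_T=D_0$, however the maximizers in (1) are chosen. They may depend on the entire model and on the history of the run.*

For small $\varepsilon\ge n^{-1/2}$, this forces $\Omega(\varepsilon^{-1/2})$ iterations.

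**Random Schedules.** Randomization removes this last obstacle.

**Theorem 7.** *Partition the edges of a two-label model into $N$ matchings. In each round, update one of them, drawn uniformly and independently. Start with all edges reduced and with gap $G_0$. After $k$ rounds of $\mathcal B$, the expected gap is at most*
$$(1-1/N)^k\,G_0+\sqrt{2mn}.$$
*On Example 1, every BCA-update has expected gap at least $(1-1/N)^kG_0$.*

One ordinary iteration of $\mathcal B$ makes all edges reduced and gives $G_0\le n^2$. Take $N=n$ and count $n$ rounds as an iteration. For small $\varepsilon\ge2/\sqrt n$, the optimal number of iterations is then $\Theta(\log(1/\varepsilon))$.

MPLP++ does not share this rate. During $T\ge\ln n$ random iterations, the probability that some matching is drawn more than $8T$ times is at most $n(e/8)^{8T}\le n^{-7}$. By Theorem 4, MPLP++ needs $\Omega(n^{1/6})$ iterations in the worst case to reach expected gap $2n^{3/2}$. Balancing needs $O(\log n)$.

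## 7 Conclusions and Outlook

On dense models, MPLP++ can beat MPLP by a factor of order $n$. Yet in every fixed order, both need $\Omega(n)$ iterations in the worst case. For two labels and fixed accuracy per pair of nodes, another block maximizer and another ordering of the matchings reduce this to a constant.

The lower bounds for MPLP++ concern adversarial instances and do not contradict the experiments in [1]. The upper bounds are proved only for two labels, and the constants in Theorem 5 make it an asymptotic statement. The best exponent of $1/\varepsilon$ for fixed matching schedules lies between $1/2$ and $4$ and remains open.

## Appendix: Formal Proofs

### A.1 Two-Label Updates

**Proof of Proposition 1.** Exchanging the labels of $v$ if necessary, assume $\sigma=1$. The function $s\mapsto\min_t(-cst-qt)=-|cs+q|$ has field $\frac12(|q+c|-|q-c|)=[q]$. Hence $g_u$ has field $p+[q]$.

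In $g-g_u/2$, the parameter $p$ is replaced by $(p-[q])/2$. So the output $b$ of $\mathcal H$ has field $q+f$, with $f$ as in (4). In $g-b$, the parameter $q$ is replaced by $-f$, so $a$ has field $p-f$. The remaining table differs from $r_f$ by a constant. Both have minimum zero, so they are equal.

For $\mathcal B$, subtract constants so that $\min a=\min b=0$. Then $g=a+b+r_f\ge0$. We claim that for every $s$ there is $t$ with $b(t)+r_f(s,t)\le a(s)$.

- If $x_u=x_v$, take $t=s$.
- If $x_u>x_v$, then $f=c$ and $r_f(1,\cdot)=0$. For $s=1$, take a minimizer of $b$. For $s=-1$, take $t=-1$ and use $b(-1)=2(x_v)_+\le2(x_u)_+=a(-1)$.
- The case $x_u<x_v$ is symmetric.

Thus $g_u\le2a$, and likewise $g_v\le2b$. This gives $\min g=0$, hence (1), and also dominance over $\mathcal M$. Maximality holds because $r_f(s,s)=0$. ∎

**Lemma 1.** *Suppose that all edges are reduced, and let $x=x(f)$ be the vector of fields. Let $f^*$ minimize $\|x(f)\|_1$ subject to $|f_e|\le c_e$, and put $x^*=x(f^*)$. Then the gap equals $\|x\|_1-\|x^*\|_1$ and is at most $n^2$. For every even convex $\psi$, an update $\mathcal B$ minimizes $\sum_u\psi(x_u)$ over the flow of its edge.*

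*Proof.* Write $\theta^\phi_u(s)=\kappa_u-x_us$. The mean energy over all labellings is $\sum_u\kappa_u+\sum_ec_e$, so $\sum_u\kappa_u$ does not depend on $f$. Also $D=\sum_u\kappa_u-\|x\|_1$. Every feasible $f$ comes from a reparametrization. Some reduced reparametrization is optimal, since we may apply one iteration of $\mathcal B$ to any optimum. This proves the formula for the gap.

By (2), $\|x-x^*\|_1\le2m\le n^2$. Finally, $\psi(p-f)+\psi(q+f)$ is convex in $f$ and symmetric about $(p-q)/2$, so (3) minimizes it on $[-c,c]$. ∎

### A.2 Monotonous Updates

**Proof of Theorem 1.** By (1), if $(s,t)$ minimizes $g$, then $s$ minimizes $a$ and $t$ minimizes $b$.

We first show that $\min a$ depends only on $\min g$. Let $g,g'$ have the same minimum, attained at a common pair $(s,t)$. Write $g'-g=\alpha+\beta$ with unary functions satisfying $\alpha(s)=\beta(t)=0$. Splitting these into positive and negative parts, put
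$$g''=g+\alpha_++\beta_+=g'+\alpha_-+\beta_-.$$
This table has the same minimum. Monotonicity gives $a''\ge a$ and $b''\ge b$, while (1) fixes the sum of their minima. So $\min a''=\min a$, and similarly $\min a''=\min a'$.

Now suppose that $g$ and $g'$ attain the same minimum at $(s,t)$ and $(s',t')$ respectively. Suitable unary terms give a table that attains this minimum on the whole row $s$, and another that attains it on the whole column $t'$. Together with $g$ and $g'$, they form a chain of four tables in which consecutive ones share a minimizer. Hence $\min a=F(\min g)$ for some function $F$.

Adding a positive constant to $g$ decreases neither $\min a$ nor $\min b$. So $F(r)$ and $r-F(r)$ are both nondecreasing.

Fix $s$ and add a large constant to all other rows of $g$. The new table has minimum $g_u(s)$, attained in row $s$, so its output at $s$ is $F(g_u(s))$. Monotonicity gives $a(s)\le F(g_u(s))$. The bound for $b$ follows in the same way.

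For item 1, $F(r)=r/2$.

For item 2, take $\theta_{uv}=0$. A maximal update must then return $a+b=g$. A table that depends only on $s$ and takes both values $0$ and $1$ forces $F(1)-F(0)=1$. The corresponding table in $t$ forces $F(1)-F(0)=0$, a contradiction.

For item 3, choose $r_i\to\infty$ such that $F(r_i)/r_i$ converges, and let $\lambda$ be the limit. Put $X=g_u(s)-\min g$. Shift-invariance gives $a(s)-\min a\le F(r+X)-F(r)$ for every $r$. This settles the case $X=0$. For $X>0$, average over $r=0,X,\dots,(j-1)X$ with $j=\lfloor r_i/X\rfloor$. The resulting bound $(F(jX)-F(0))/j$ tends to $\lambda X$. For $b$, use $r-F(r)$ and the same sequence $r_i$. ∎

### A.3 Lower Bounds in a Fixed Order

Fix a node $u$ with edges $e_1,\dots,e_d$, listed in the order of processing. Its update number $i=(k-1)d+j$ is that of $e_j$ in iteration $k$. Let $a_i$ be its unary cost after this update, with $a_0=\theta_u$. Define
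$$Y_i=a_i+Y_{i-d}\quad(i\ge1),\qquad Y_i=0\quad(i\le0).$$
Put $\delta_i=\theta_u$ if $j=1$, and $\delta_i=0$ otherwise.

**Lemma 2.** *At update $i$, the unary cost of $u$ without the message from $e_j$ is*
$$P_i=Y_{i-1}-Y_{i-d}+\delta_i.$$
*The min-marginal of $g$ at $u$ is $P_i+\xi_i$, with $\operatorname{osc}\xi_i\le1$. After $T\ge1$ iterations, for $1\le J\le d$,*
$$\sum_{j>J}\phi_{e_j\to u}=Y_{Td}-Y_{(T-1)d+J}.\tag{5}$$

*Proof.* Update $i$ changes $\phi_{e_j\to u}$ by $a_i-a_{i-1}$. Summing over iterations, this message equals $Y_i-Y_{i-1}-\delta_i$ after the update. Subtracting it from $a_i=Y_i-Y_{i-d}$ gives $P_i$. Summing it over $j>J$ gives (5).

The table $g$ is $P_i+\theta_{e_j}$ plus a function of the other label. Since $\theta_{e_j}$ takes values in $[0,1]$, minimizing over that label gives the stated min-marginal. ∎

After the first iteration every edge table has minimum zero. From then on,
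$$D_T=\sum_u\min\theta_u^\phi,\qquad \phi_{e\to u}(s)+\phi_{e\to v}(t)\le\theta_e(s,t).\tag{6}$$

**Proof of Theorem 2.** MPLP sets $a_i=\frac12(P_i+\xi_i)$, so
$$Y_i=\tfrac12\,(Y_{i-d}+Y_{i-1}+\xi_i+\delta_i).$$
We show by induction on $i$ that
$$\operatorname{osc}Y_{(k-1)d+j}\le k+R\,4^k(2/3)^j.$$
For $j>1$, the recurrence bounds the left side by $k+(\frac18+\frac34)R\,4^k(2/3)^j$. For $j=1$, it gives at most $k+R(\frac23 4^{k-1}+\frac12)\le k+\frac23R\,4^k$.

Put $J=\lceil\log_{3/2}(4^TR)\rceil\le4T+3\ln R+1$. Call a message into $u$ *late* if it comes from an edge $e_j$ with $j>J$. By (5), the late messages into a node have a sum of oscillation at most $2T+2$.

Let $y$ minimize the unary part of the energy and $y'$ the pairwise part. By (6), $D_T\le\sum_u\theta^\phi_u(y_u)$. In this sum, evaluate the late messages at $y'_u$ instead of $y_u$. This changes its value by at most $n(2T+2)$.

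Now group the messages by edges and use (6). An edge with two late messages contributes at most $\theta_e(y'_u,y'_v)$. Every other edge contributes at most $1$, and there are at most $nJ$ of those. Since pairwise costs are nonnegative, the theorem follows from $J+2T+2\le6T+3\ln R+3$. ∎

**Proof of Theorem 3.** *The model.* Split the nodes into halves $U$ and $W$. For $\mathcal H$, let $U$ be the half with the smaller indices. For a monotonous update, take $\lambda$ from Theorem 1 for the unit Potts cost. Let $U$ be the lower half if $\lambda\le\frac12$, and the upper half otherwise.

For $u\in U$, let $A_u\subset W$ consist of the first $n/4$ nodes of $W$ that the order pairs with $u$. Split $W$ into equal parts $W_+$ and $W_-$. Then
$$k_u:=|A_u\cap W_+|=|W_-\setminus A_u|.$$
Exchanging $W_+$ and $W_-$ replaces $k_u$ by $n/4-k_u$, so we may assume $\sum_uk_u\ge n^2/16$.

Join $u$ to $A_u\cap W_+$ by *early* edges and to $W_-\setminus A_u$ by *late* edges, all unit Potts. Thus $m=2\sum_uk_u\ge n^2/8$. At each $u\in U$, all early edges precede all late ones. Nodes of $U$ have zero unary costs. A node of $W_\pm$ pays $0$ for the label $\pm1$ and $2n$ for the other label. Then $D_0=0$.

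*The optimum.* Let $y^*$ be $-1$ on $W_-$ and $+1$ elsewhere. Its energy is $m/2$.

Consider a run of $\mathcal B$. Leaving out the edge being updated, fields have absolute value at most $n/4$ in $U$ and at least $3n/4$ in $W$. By (3), the first iteration sends flow $\frac12$ along every edge, from $W_+$ to $U$ and from $U$ to $W_-$. The fields in $U$ end at zero, and $\|x\|_1$ falls by $m/2$. So this iteration reaches $D=m/2=D^*\ge n^2/16$.

*The slow run.* Fix $u\in U$ of positive degree $d$, so that $\delta_i=0$. Let $z_i$ be the field of $Y_i$, and let $\zeta_i\in[-\frac12,\frac12]$ be the field of $\xi_i$. We claim that $|z_i|\le k/2$ in iteration $k$.

For $\mathcal H$, we have $p=z_{i-1}-z_{i-d}$ and $[q]=\zeta_i$. The flow (4) equals $\beta(p-\zeta_i)/2$ for some $\beta\in[0,1]$. The new field is $z_i-z_{i-d}=p-f$, so
$$z_i=(1-\beta)z_{i-1}+\beta\,\frac{z_{i-1}+z_{i-d}+\zeta_i}{2}.$$
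For a monotonous update, Theorem 1 and the choice of $U$ show that the new field is $\alpha$ times the field of the min-marginal, for some $\alpha\in[0,\frac12]$. So
$$z_i=(1-\alpha)z_{i-d}+\alpha(z_{i-1}+\zeta_i).$$
In both cases, $|z_{i-d}|\le(k-1)/2$ and $|z_{i-1}|\le k/2$ imply $|z_i|\le k/2$. The claim follows by induction.

Let $\Lambda_u$ be the sum of the messages into $u$ from its late edges after $T\ge1$ iterations. By (5), its field has absolute value at most $T$. Hence $\Lambda_u(1)-\Lambda_u(-1)\le2T$.

Bound $D_T$ by $\sum_w\theta_w^\phi(y^*_w)$. The original unary costs vanish at $y^*$. By (6), an early edge contributes at most $0$. A late edge between $u\in U$ and $v\in W_-$ contributes
$$\phi_{e\to u}(1)+\phi_{e\to v}(-1)\le\phi_{e\to u}(1)-\phi_{e\to u}(-1).$$
Therefore $D_T\le\sum_{u\in U}(\Lambda_u(1)-\Lambda_u(-1))\le nT$. ∎

### A.4 MPLP++ in an Arbitrary Order

**Proof of Theorem 4.** Put $\ell=4K+2$, $w=\lfloor n/(\ell+1)\rfloor$ and $\kappa=1/(4K)$. Take layers $V_0,\dots,V_\ell$ of $w$ nodes each, and leave any other nodes isolated. Give the largest indices to $V_0\cup V_\ell$.

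Join consecutive layers completely by Potts edges. *Outer* edges, which touch $V_0$ or $V_\ell$, have capacity $\kappa$. The other, *inner* edges have capacity $\frac12$. The fields are $w\kappa$ on $V_0$, $-w\kappa$ on $V_\ell$, and zero elsewhere. Sending $\kappa$ forward along every edge makes all fields zero. By Lemma 1, the gap is therefore always $\|x\|_1$.

On an outer edge $uv$ with $v\in V_0$, we have $q\ge w\kappa-(w-1)\kappa$, so $[q]=\kappa$. Put $z_e=f_e+\kappa\in[0,2\kappa]$. By (2) and (4), an update preserves $x_u+z_e$ and sets $z_e$ to the point of $[0,2\kappa]$ nearest to $(x_u+z_e)/2$. So it moves $x_u$ and $z_e$ toward their mean. For $v\in V_\ell$, the same holds with $z_e=f_e-\kappa\in[-2\kappa,0]$.

We show by induction that all fields in $V_1,\dots,V_{\ell-1}$ stay in $[-2\kappa,2\kappa]$, and that each inner update replaces two fields by their mean. Outer updates preserve this range. An inner edge that has been updated $j<K$ times has $|f|\le2\kappa j$. Hence $|p|,|q|\le2\kappa(j+1)\le\frac12$, and neither clipping in (4) is active. This completes the induction.

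Let $Q$ be the sum of the squares of these fields and of all $z_e$. Initially $Q=2w^2\kappa^2$. Outer updates do not increase $Q$. An inner update that changes the flow by $\delta$ decreases $Q$ by $2\delta^2$.

There are $4K$ pairs of consecutive layers joined by inner edges. For one of them, the updates satisfy $\sum\delta^2\le w^2\kappa^2/(4K)$. It receives at most $Kw^2$ updates, so by Cauchy–Schwarz its net flow is at most $w^2\kappa/2$ in absolute value. On each side of this cut, the fields therefore have a sum of absolute value at least $w^2\kappa/2$. Hence $\|x\|_1\ge w^2\kappa$. ∎

### A.5 Fixed Matching Schedules

**Proof of Proposition 2.** The construction uses the classical fact that projections onto a slowly rotating line lose little length.

Take initial fields $h_u=A_0\cos(2\pi u/n)$ with $A_0=n/(2\pi)$. The flow $f_{uv}=(h_u-h_v)/n$ has absolute value at most $1/\pi$ and makes all fields zero. So the gap is $\|x\|_1$.

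Ignore the capacities for the moment. We claim that after round $r$, counted across iterations,
$$x_u=A_r\cos\frac{(2u-r)\pi}{n},\qquad A_r=A_0\cos^r\frac\pi n.$$
Put $\alpha=(2u-r)\pi/n$. Before round $r$, the nodes $u$ and $v\equiv r-u$ have fields $A_{r-1}\cos(\alpha+\pi/n)$ and $A_{r-1}\cos(\alpha-\pi/n)$. Their mean is $A_r\cos\alpha$. This calculation also covers the unmatched node, for which $v=u$.

The flow from $u$ to $v$ changes by $-A_{r-1}\sin\alpha\,\sin(\pi/n)$. At the next use of this edge, $\alpha$ has decreased by $\pi$. The changes thus alternate in sign and do not increase in size. Their partial sums are at most $A_0\pi/n=\frac12$ in absolute value, so the capacities never interfere.

Finally, $|\cos|\ge\cos^2$ and Bernoulli's inequality give
$$\|x\|_1\ge\frac n2A_{nT}\ge\frac{n^2}{4\pi}\Big(1-\frac{\pi^2T}{2n}\Big).\qquad∎$$

**Proof of Proposition 3.** This is the standard character estimate for sum graphs [16], combined with completion of exponential sums [17].

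For $S\subseteq\mathbb Z_n$, write $\hat S(j)=\sum_{u\in S}e^{2\pi iju/n}$. Let $Q$ be the set of residues of $k$ consecutive matchings. Twice the number of their pairs inside $S$ is at most
$$\#\{(u,v)\in S^2:u+v\in Q\}=\frac1n\sum_j\hat S(j)^2\,\overline{\hat Q(j)}\le\frac{k|S|^2}{n}+|S|\max_{j\ne0}|\hat Q(j)|,$$
by Parseval's identity.

Apart from possibly $0$, the set $Q$ is $\{\omega^t:t\in I\}$ for an interval $I$. Expand the indicator of $I$ in the characters of $\mathbb Z_{n-1}$. The coefficient at frequency $0$ is at most $1$. At frequency $b$ with $0<|b|\le(n-1)/2$, it has modulus at most $1/(2|b|)$. The moduli therefore sum to at most $1+\ln n$.

For $j\neq0$, each complete sum $\sum_{t=1}^{n-1}e^{2\pi ibt/(n-1)}e^{2\pi ij\omega^t/n}$ is a Gauss sum, of modulus at most $\sqrt n$. Thus $|\hat Q(j)|\le1+\sqrt n(1+\ln n)\le\rho$. ∎

**Proof of Theorem 5.** We find an iteration and a narrow band of field values in which little movement occurs. The optimality conditions of the individual updates then combine into an approximate certificate for the whole model.

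*Claim.* Let $0<\eta\le1$ and $\eta^5n\ge\rho$. If the gap is at most $400\eta n^2$ at the end of an iteration, then it is at most $200\eta n^2$ after $T=\lceil436\eta^{-4}\rceil$ further iterations.

The claim implies the theorem. By Lemma 1, the gap is at most $n^2$ after one iteration. Let $I\ge0$ be the least integer with $2^{I+1}\varepsilon\ge1$. Apply the claim with $\eta=2^i\varepsilon/200$ for $i=I,\dots,0$. The iteration counts sum to $O(\varepsilon^{-4})$.

To prove the claim, put $Z=\lceil\eta^{-2}\rceil$ and $w=\lceil\eta^3n\rceil$. Since $\eta^3n\ge1$, we have $9Zw\le36\eta n$. For $\tau\ge0$, let
$$\Phi_\tau=\sum_u(|x_u|-\tau)_+.$$
By Lemma 1, no update increases $\Phi_\tau$. Also $\|x^*\|_1-n\tau\le\Phi_\tau\le\|x\|_1$. So for $\tau\le36\eta n$, the total future decrease of $\Phi_\tau$ is at most $436\eta n^2$.

*Step 1: choosing a zone and an iteration.* Zone $j\in\{0,\dots,Z-1\}$ has the thresholds $\tau_i=(9j+i)w$ for $i=0,\dots,9$. For a zone and one of the next $T$ iterations, define:

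- $N$, the number of nodes with $\tau_0<|x_u|<\tau_9$ at the start of the iteration;
- $\Delta$, the decrease of $\Phi_{\tau_1}+\Phi_{\tau_3}+\Phi_{\tau_6}+\Phi_{\tau_8}$ during the iteration.

Averaged over all zones and iterations, $N$ is at most $n/Z\le\eta^2n$, and $\Delta$ is at most $4\cdot436\eta n^2/T\le4\eta^5n^2$. So for some choice the sum of the two normalized quantities is at most $2$, and then
$$N\le2\eta^2n,\qquad\Delta\le8\eta^5n^2.$$
Fix this zone and this iteration.

*Step 2: the zone stays sparsely occupied.* Consider $\Phi_{\tau_0}-\Phi_{\tau_1}-\Phi_{\tau_8}+\Phi_{\tau_9}$. Each node contributes between $0$ and $w$ to it. The contribution is $0$ when $|x_u|\notin(\tau_0,\tau_9)$, and $w$ when $|x_u|\in[\tau_1,\tau_8]$. The expression is at most $wN$ initially and grows by at most $\Delta$. So at every moment of the iteration, the number of nodes with $|x_u|\in[\tau_1,\tau_8]$ is at most
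$$N+\Delta/w\le\bar N:=10\eta^2n.$$

*Step 3: little movement occurs in the middle band.* Let $\chi$ be the odd nondecreasing function that is $0$ on $[0,\tau_4]$, is $1$ on $[\tau_5,\infty)$, and is linear in between. Let $V$ be the total variation of $\chi(x_u)$ during the iteration, summed over all nodes.

An update moves $x_u$ and $\sigma x_v$ toward each other by a common amount $\delta\le1\le w$. It contributes at most $2\delta/w$ to $V$. Suppose that it contributes something. Exchanging the two values and negating both if necessary, assume that the interval traversed by $x_u$ meets $[\tau_4,\tau_5]$. Then $x_u$ stays in $[\tau_3,\tau_6]$. Let $z$ be the value of $\sigma x_v$ before the update.

- If $z>\tau_7$, then it stays above $\tau_6$, and $\Phi_{\tau_6}$ falls by $\delta$.
- If $z<\tau_2$, then it increases but stays below $\tau_3$, so its term in $\Phi_{\tau_3}$ does not grow. The term of $x_u$ falls by $\delta$.
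- Otherwise, both $|x_u|$ and $|x_v|$ lie in $[\tau_2,\tau_7]$ before the update.

The first two cases contribute at most $2\Delta/w$ in total.

For the third case, cut the iteration into $\lceil n/w\rceil\le2\eta^{-3}$ windows of at most $w$ rounds. A field changes by at most $1$ per round. So both endpoints belong to the set $S$ of nodes with $|x|\in[\tau_1,\tau_8]$ at the start of the window. By Step 2, $|S|\le\bar N$. The mixing property, summed over the windows, allows at most $\frac12(\bar N^2+2\eta^{-3}\rho\bar N)$ such updates. Altogether,
$$wV\le2\Delta+\bar N^2+2\eta^{-3}\rho\bar N\le(16+100+20)\,\eta^4n^2,$$
so $V\le136\eta n$.

*Step 4: bounding the gap.* Let $x,f$ be the fields and flows at the end of the iteration, and put $y_u=\chi(x_u)\in[-1,1]$. By (2),
$$\|x^*\|_1\ge\langle y,x^*\rangle=\langle y,x\rangle-\sum_{e=uv}(f_e^*-f_e)(y_u-\sigma_ey_v).$$
The gap is therefore at most
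$$\sum_u\big(|x_u|-y_ux_u\big)+\sum_{e=uv}\big(c_e|y_u-\sigma_ey_v|-f_e(y_u-\sigma_ey_v)\big).$$
Each node term is at most $\tau_5\le36\eta n$.

Each edge term is 1-Lipschitz in $y_u$ and in $y_v$, because $c_e+|f_e|\le1$. It vanishes if $y$ is computed from the fields immediately after the update of $e$. Indeed, at that moment $x_u>\sigma_ex_v$ implies $f_e=c_e$, and $x_u<\sigma_ex_v$ implies $f_e=-c_e$. The flow $f_e$ does not change again in this iteration. Since degrees are below $n$, the edge terms sum to at most $nV$.

The gap is thus at most $172\eta n^2$, and later updates do not increase it. This proves the claim. ∎

**Proof of Theorem 6.** Let $A$ be the union of the first $(n-1)/2$ matchings, and $B$ the union of the others. Every node is missed by exactly one matching, so its degrees in $A$ and $B$ differ by at most $2$.

Put $\ell=4T+2$. Assign each node independently and uniformly to one of the layers $0,\dots,\ell$. Between layers $i-1$ and $i$, keep the pairs of $A$ if $i$ is odd and those of $B$ if $i$ is even. Make all kept pairs unit Potts edges. Give a node the field $+\deg(u)/2$ in layer $0$, the field $-\deg(u)/2$ in layer $\ell$, and zero elsewhere. The initial value of $\|x\|_1$ has expectation
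$$\frac{|A|+|B|}{(\ell+1)^2}=\frac{n(n-1)}{2(\ell+1)^2}.$$

Send flow $\frac12$ forward along every edge. The fields in the two outer layers become zero. An inner node gets the field $X/2$, where $X$ is its in-degree minus its out-degree. Given the layer of this node, $X$ is a signed sum of $n-1$ independent Bernoulli variables with parameter $1/(\ell+1)$. Its mean has absolute value at most $2/(\ell+1)$. Since $\ell+1\ge7$,
$$\mathbb EX^2\le\frac{n-1}{7}+\frac4{49}\le\frac n7.$$
For this flow, $\mathbb E\|x\|_1\le\frac n2\sqrt{n/7}\le n^{3/2}/5$. By Lemma 1, some assignment of layers has the stated initial gap. Fix it.

Say that a node or edge *rejects* the label $s$ if the constant labelling $s$ does not minimize its current table. Suppose that none of $u$, $v$ and $uv$ rejects $s$. Then $(s,s)$ minimizes $g$, and an update of $uv$ leaves $D$ unchanged. By (1), none of the three rejects $s$ afterwards.

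Initially, only nodes of layer $0$ reject $-1$, and only nodes of layer $\ell$ reject $+1$. An iteration has an $A$-phase and a $B$-phase. Within a phase, the edges connect disjoint pairs of layers, so each kind of rejection advances by at most one layer.

During $T$ iterations, the nodes and edges rejecting $-1$ thus stay within layers $0,\dots,2T$. Those rejecting $+1$ stay within layers $2T+2,\dots,\ell$. No update involves both kinds, so $D_T=D_0$. ∎

### A.6 Random Matchings

**Proof of Theorem 7.** Assume $m\ge1$, and put $\mu=\sqrt{2m/n}$. Let $\psi(z)=|z|$ for $|z|\ge\mu$, and $\psi(z)=(z^2+\mu^2)/(2\mu)$ otherwise. This function is even and convex, its derivative is $(1/\mu)$-Lipschitz, and $|z|\le\psi(z)\le|z|+\mu/2$. Put $\Psi(f)=\sum_u\psi(x_u(f))$.

The edges of a matching $M$ have disjoint endpoints. By Lemma 1, a round minimizes $\Psi$ over all their flows. It therefore does at least as well as replacing these flows by those of $f^*$. Since $|f_e^*-f_e|\le1$, the new flow $f'$ satisfies
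$$\Psi(f')\le\Psi(f)+\sum_{e\in M}\Big((f_e^*-f_e)\,\partial_e\Psi(f)+\frac1\mu\Big).$$
Averaging over $M$ and using convexity,
$$\mathbb E[\Psi(f')\mid f]\le\Big(1-\frac1N\Big)\Psi(f)+\frac1N\Big(\Psi(f^*)+\frac m\mu\Big).$$
Iterate this inequality and put $\gamma=(1-1/N)^k$. If $x^k$ denotes the fields after $k$ rounds, then
$$\mathbb E\|x^k\|_1\le\gamma\|x^0\|_1+(1-\gamma)\|x^*\|_1+\frac{n\mu}2+\frac m\mu.$$
The last two terms sum to $\sqrt{2mn}$, and Lemma 1 gives the upper bound.

In Example 1, let $y^*$ follow the initial fields. Then $D^*=E(y^*)$. So the gap is the sum, over all current tables, of the value at $y^*$ minus the minimum. Every term is nonnegative, and an edge that has never been updated contributes $1$. There are $d^2=G_0$ edges, and each remains untouched with probability $(1-1/N)^k$. ∎
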